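\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{tikz}
\usepackage[round,semicolon]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Logarithmic least squares in the best-worst method: \\
A simpler proof of two sufficient conditions \\ against ordinal violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small\noindent
``\emph{Can you derive the result differently? Can you see it at a glance?}''\footnote{~Source: \citet{Polya1945}.}}

\vspace{0.5cm}

\begin{abstract}
\noindent
By a theorem of Csat\'o, if all judgements collected in the best-worst method lie between $p$ and $p^3$ for some $p>1$, then the logarithmic least squares method ranks no alternative strictly above the best or strictly below the worst. The known proof solves for the priorities and estimates the resulting formula.
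We give a proof of a few lines in which no priority is computed and the number of alternatives plays no role. It also identifies the matrices in this range that produce a tie, and it applies to every even, differentiable and strictly convex penalty on the logarithmic errors. Csat\'o's second sufficient condition for the logarithmic least squares method is obtained in the same way.

\vspace{.5em}
\noindent\textbf{\emph{MSC} class}: 90B50, 91B08

\vspace{.5em}
\noindent\textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\clearpage

\section{Introduction} \label{Sec1}

In the best-worst method of \citet{Rezaei2015}, a decision-maker names the best and the worst of $n$ alternatives, and makes only the $2n-3$ pairwise comparisons that involve at least one of them. Weights are then fitted to these judgements. Since the judgements can be inconsistent, the fitted weights need not put the declared best alternative first and the declared worst alternative last.

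\subsection{Deriving priorities from best-worst judgements} \label{Sec11}

The early models minimise the largest deviation between the judgements and the weights \citep{Rezaei2015, Rezaei2016, BrunelliRezaei2019}. \citet{TuWuPedrycz2023} and \citet{XuWang2024} instead regard the data as an incomplete pairwise comparison matrix. This makes available the logarithmic least squares method \citep{CrawfordWilliams1985}, whose incomplete version is analysed by \citet{BozokiFulopRonyai2010}.

\subsection{Earlier results on ordinal violations} \label{Sec12}

\citet{GolanyKress1993} evaluate weighting methods by, among other criteria, how often they reverse a stated preference. The logarithmic least squares method can do so even if the known preferences are acyclic and equally intense \citep{CsatoRonyai2016}. \citet{FaramondiOlivaBozoki2020} address such reversals by adding ordinal constraints to the optimisation problem.

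The work closest to ours is \citet{Csato2025}. Its main theorem states that the logarithmic least squares priorities reverse no preference in the best-worst method if every judgement lies in the interval $\left[ p, p^3 \right]$. Its second theorem relaxes the upper bound when the comparison of the best and the worst alternatives is the largest judgement.

\subsection{The research gap} \label{Sec13}

Both theorems are proved from the closed-form solution of a Laplacian linear system. The recent survey of \citet[Section~4.2]{CsatoBozoki2026} describes the same approach, and we know of no other. In that calculation, the bound $p^3$ emerges after several exponents depending on $n$ cancel. It is natural to look for a direct reason behind a bound that does not involve $n$.

\subsection{Main contributions} \label{Sec14}

We work with the errors of the fit instead of the weights. The whole argument is as follows. Let all judgements lie in $\left[ p, p^3 \right]$, and suppose that an alternative overtakes the best one. Then their comparison has a multiplicative error above $p$. At the optimum, the same error appears between this alternative and the worst one, so the best-to-worst weight ratio is below $p^3/p = p^2$. With such a small ratio, the error between the best and the worst alternatives is above $1/p$, and all remaining errors of the best alternative are above one. This is impossible, because the errors of any alternative multiply to one.

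\subsection{The significance of the new proof} \label{Sec15}

Two further facts about judgements in $\left[ p, p^3 \right]$ come almost for free. The case of equality shows exactly when another alternative is tied with the best or the worst one. Moreover, since no formula for the weights is needed, the square in the objective function can be replaced by any even, differentiable and strictly convex function. This partly removes a limitation noted by \citet[Section~4.3]{Csato2025}, namely, that the guarantee covers a single weighting method.

\subsection{Structure} \label{Sec16}

Section~\ref{Sec2} introduces the notation and derives the two optimality conditions we use. Section~\ref{Sec3} contains the proofs of the two theorems. Section~\ref{Sec4} compares them with the original argument and treats other penalty functions.

\section{The errors of the logarithmic least squares priorities} \label{Sec2}

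Consider $n \geq 3$ alternatives. The best is denoted by $B$, the worst by $W$, and the others are called \emph{intermediate}. A \emph{best-worst method matrix} $\mathbf{A} = \left[ a_{ik} \right]$ is given by its \emph{judgements}: the number $a_{BW}$, and the numbers $a_{Bk}$ and $a_{kW}$ for each intermediate $k$. All judgements are real numbers greater than one. The entries in the transposed positions are their reciprocals, the diagonal entries equal one, and the remaining entries are missing.

For a positive vector $\mathbf{w} = \left[ w_i \right]$, the \emph{error} of a known entry is
\[
e_{ik} = a_{ik} \frac{w_k}{w_i}, \qquad \text{so that} \qquad e_{ki} = \frac{1}{e_{ik}}.
\]
The \emph{logarithmic least squares priorities} minimise
\begin{equation} \label{eq_objective}
\sum_{\{ i,k \}} \left( \log e_{ik} \right)^2,
\end{equation}
where the sum runs over the $2n-3$ compared pairs. They are unique up to a positive factor \citep[Theorem~4]{BozokiFulopRonyai2010}, although the proofs of the theorems do not rely on this.

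The derivative of \eqref{eq_objective} with respect to $\log w_i$ is $-2 \sum_k \log e_{ik}$, where $k$ runs over the alternatives compared with $i$. Thus, at the optimum, the errors in each row multiply to one. The row of an intermediate alternative $k$ contains only $e_{kB}$ and $e_{kW}$, hence
\begin{equation} \label{eq_middle}
e_{Bk} = e_{kW} \qquad \text{for every intermediate } k,
\end{equation}
while the row of the best alternative gives
\begin{equation} \label{eq_best}
\prod_{k \neq B} e_{Bk} = 1.
\end{equation}
These are the usual first-order conditions, which \citet{Csato2025} writes in terms of the logarithmic weights. Reading them as a balance of errors is also a known idea: see \citet{Barzilai1998} for complete matrices, \citet{JiangLimYaoYe2011} for general comparison graphs, and \citet{BozokiTsyganok2019} for the analogy with electric circuits.

The problem is \emph{symmetric} in $B$ and $W$. Transposing $\mathbf{A}$ gives a best-worst method matrix with the same judgements, in which $W$ is the best and $B$ is the worst. If each $w_i$ is also replaced by $1/w_i$, then every error is inverted, so \eqref{eq_objective} is unchanged and optimality is preserved.

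As in the proofs of \citet{Csato2025} and in \citet[Section~4.2]{CsatoBozoki2026}, an \emph{ordinal violation} means that $w_j > w_B$ or $w_j < w_W$ for some intermediate $j$. The convention that also counts ties is covered in Remarks~\ref{Rem1} and \ref{Rem2}. If there is no ordinal violation, then $w_B > w_W$ holds automatically: otherwise all weights would be equal, and every factor in \eqref{eq_best} would exceed one.

\section{The main results} \label{Sec3}

The first assertion below is \citet[Theorem~1]{Csato2025}. The description of ties is an addition.

\begin{theorem} \label{Theo1}
Let $p>1$, and let every judgement of a best-worst method matrix lie in $\left[ p, p^3 \right]$. Then the logarithmic least squares priorities satisfy $w_B \geq w_j \geq w_W$ for every intermediate $j$.

In addition, $w_j = w_B$ (respectively, $w_j = w_W$) is possible only if $a_{jW}$ (respectively, $a_{Bj}$) equals $p^3$ and all other judgements equal $p$.
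\end{theorem}

\begin{proof}
Suppose that $w_j \geq w_B$. Then $e_{Bj} = a_{Bj} w_j / w_B \geq p$. By \eqref{eq_middle}, also $e_{jW} \geq p$, so
\begin{equation} \label{eq_ratio}
\frac{w_B}{w_W} \leq \frac{w_j}{w_W} = \frac{a_{jW}}{e_{jW}} \leq p^2.
\end{equation}
Consequently,
\begin{equation} \label{eq_errors}
e_{BW} = a_{BW} \frac{w_W}{w_B} \geq \frac{1}{p}
\qquad \text{and} \qquad
e_{Bk}^2 = e_{Bk} e_{kW} = a_{Bk} a_{kW} \frac{w_W}{w_B} \geq 1
\end{equation}
for every intermediate $k \neq j$. The factors in \eqref{eq_best} are therefore at least $p, 1/p, 1, \dots, 1$. Their product is one, so each equals its lower bound. In particular, $e_{Bj} = p$, which forces $w_j = w_B$. Thus $w_j > w_B$ is impossible and, by symmetry, so is $w_j < w_W$.

The same equalities describe a tie $w_j = w_B$. From $e_{Bj} = p$ we get $a_{Bj} = p$. From $e_{BW} = 1/p$ we get $a_{BW} = p$ and equality in \eqref{eq_ratio}, hence $a_{jW} = p^3$. From $e_{Bk} = 1$ we get $a_{Bk} = a_{kW} = p$. The tie $w_j = w_W$ is symmetric.
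\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth, alt/.style={draw, circle, minimum size=9mm}]
  \node[alt] (B) at (0,2) {$B$};
  \node[alt] (W) at (0,-2) {$W$};
  \node[alt] (J) at (-4,0) {$j$};
  \node[alt] (K) at (4,0) {$k$};
  \draw[->, very thick] (B) -- (J) node[midway, above left] {$e_{Bj} \geq p$};
  \draw[->] (J) -- (W) node[midway, below left] {$e_{jW} = e_{Bj}$};
  \draw[->, very thick] (B) -- (W) node[midway, right] {$e_{BW} \geq 1/p$};
  \draw[->, very thick] (B) -- (K) node[midway, above right] {$e_{Bk} \geq 1$};
  \draw[->] (K) -- (W) node[midway, below right] {$e_{kW} = e_{Bk}$};
\end{tikzpicture}
\caption{The errors in the proof of Theorem~\ref{Theo1} when $w_j \geq w_B$. Node $k$ stands for each of the other intermediate alternatives. The errors on the thick arcs multiply to one.}
\label{Fig1}
\end{figure}

Figure~\ref{Fig1} illustrates the proof. The next example shows that the ties do occur, and that the bound $p^3$ cannot be raised for any $n \geq 3$. Its special case $n=6$, $p=2$, $a_{jW}=9$ is \citet[Example~1]{Csato2025}.

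\begin{example} \label{Examp1}
Fix an intermediate $j$, and let all judgements other than $a_{jW}$ equal $p$.

If $a_{jW} = p^3$, take $w_B = w_j = p^2$, $w_W = 1$, and $w_k = p$ for the other alternatives. Then $e_{Bj} = e_{jW} = e_{WB} = p$, and the remaining pairs have error one. All row products equal one, and \eqref{eq_objective} is convex in the logarithmic weights, so this vector is optimal.

If $a_{jW} > p^3$, then $w_j > w_B$. Indeed, $w_j \leq w_B$ would give $e_{jW} = e_{Bj} \leq p$ and $w_B / w_W \geq a_{jW} / e_{jW} > p^2$. The identities in \eqref{eq_errors} would then yield $e_{BW} < 1/p$ and $e_{Bk} < 1$ for all intermediate $k \neq j$, contrary to \eqref{eq_best}.
\end{example}

\begin{remark} \label{Rem1}
The general definition in \citet[Section~2]{Csato2025} counts a tie as a violation, whereas the proofs there exclude strict reversals. Theorem~\ref{Theo1} settles both readings. If ties are counted, then, for given $B$, $W$ and $p$, the guarantee fails for exactly $2(n-2)$ matrices: those of Example~\ref{Examp1} with $a_{jW} = p^3$, and their symmetric counterparts. In particular, there is no exception if all judgements lie in $\left[ p, p^3 \right)$.
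\end{remark}

The same steps prove \citet[Theorem~2]{Csato2025}.

\begin{theorem} \label{Theo2}
Let $p>1$, and let every judgement of a best-worst method matrix lie in $\left[ p, M \right]$, where $M = a_{BW}$. Suppose that
\begin{equation} \label{eq_bound}
M^{n-3} \leq p^{3n-5},
\end{equation}
which means $M \leq p^{3 + 4/(n-3)}$ if $n \geq 4$, and always holds if $n=3$. Then the logarithmic least squares priorities satisfy $w_B \geq w_j \geq w_W$ for every intermediate $j$. Both inequalities are strict if \eqref{eq_bound} is strict.
\end{theorem}

\begin{proof}
Suppose that $w_j \geq w_B$. As before, $e_{jW} = e_{Bj} \geq p$, so $w_B / w_W \leq a_{jW} / e_{jW} \leq M/p$. The identities in \eqref{eq_errors} now give $e_{BW} \geq p$, and $e_{Bk}^2 \geq p^3/M$ for the $n-3$ intermediate alternatives $k \neq j$. Squaring \eqref{eq_best},
\[
1 = \prod_{k \neq B} e_{Bk}^2 \geq p^2 \cdot p^2 \cdot \left( \frac{p^3}{M} \right)^{n-3} = \frac{p^{3n-5}}{M^{n-3}} \geq 1.
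\]
Hence \eqref{eq_bound} is an equality and $e_{Bj} = p$, which forces $w_j = w_B$. The case $w_j \leq w_W$ is symmetric.
\end{proof}

\begin{remark} \label{Rem2}
A tie can occur if \eqref{eq_bound} is an equality. Let $a_{BW} = a_{jW} = M$, and let all other judgements equal $p$. For $w_B = w_j = M/p$, $w_W = 1$, and $w_k = \sqrt{M/p}$ otherwise, the errors in each row multiply to one, so this vector is optimal.
\end{remark}

\section{Discussion} \label{Sec4}

Both sufficient conditions rest on two facts: the two errors at an intermediate alternative agree, and the errors at the best alternative cancel.

\subsection{A comparison with the original proof} \label{Sec41}

The proof of \citet{Csato2025} is elementary, too, but it goes through the full solution of the problem. It sets up the Laplacian system, normalises the sum of the logarithmic weights to zero, solves for the weights of $B$ and $W$, and substitutes them into the equation of $j$. This turns $w_j > w_B$ into
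\[
\prod_{k} a_{Bk} < a_{jB}^{n} \, a_{jW}^{n-1} \prod_{k \neq j} a_{Wk}.
\]
The two sides are then bounded by powers of $p$, and the exponents are matched through $3(n-1) - n - (n-2) = n-1$.

Our proof of Theorem~\ref{Theo1} needs no normalisation, no solution of a linear system, and no calculation with $n$. It also accounts for the exponent, as $3 = 1 + 2$. If $j$ catches up with $B$, one factor $p$ of the judgement $a_{jW}$ is absorbed by the error $e_{jW}$. At most $p^2$ remains for the ratio $w_B/w_W$, and every indirect comparison $a_{Bk} a_{kW}$ is at least this large. Each further alternative therefore contributes a factor of at least one to \eqref{eq_best}, and it is irrelevant how many of them there are. This explains the independence of $n$ observed in \citet[Remark~1]{Csato2025}.

\subsection{Other penalty functions} \label{Sec42}

The original calculation depends on the linearity of the optimality conditions. The new proof of Theorem~\ref{Theo1} uses only their monotonicity and symmetry.

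\begin{proposition} \label{Prop1}
Let $\varphi \colon \mathbb{R} \to \mathbb{R}$ be even, differentiable and strictly convex. If $p>1$ and every judgement lies in $\left[ p, p^3 \right]$, then the conclusions of Theorem~\ref{Theo1} hold for every positive vector that minimises $\sum_{\{ i,k \}} \varphi \left( \log e_{ik} \right)$.
\end{proposition}

\begin{proof}
The function $f(x) = \varphi'(\log x)$ is strictly increasing, and $f(1/x) = -f(x)$. A minimiser satisfies $\sum_k f(e_{ik}) = 0$ in each row $i$. For an intermediate $k$, this says $f(e_{Bk}) = f(e_{kW})$, so \eqref{eq_middle} remains valid. The symmetry between $B$ and $W$ remains valid because $\varphi$ is even.

Equation~\eqref{eq_best} served only to show that the errors in row $B$ equal their lower bounds $p, 1/p, 1, \dots, 1$. This now follows from $\sum_{k \neq B} f(e_{Bk}) = 0$, since $f$ is strictly increasing and $f(p) + f(1/p) = f(1) = 0$.
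\end{proof}

For instance, Proposition~\ref{Prop1} covers the objective functions $\sum_{\{ i,k \}} \left| \log e_{ik} \right|^q$ with $1 < q < \infty$, as well as $\sum_{\{ i,k \}} \left( e_{ik} + e_{ki} \right)$.

\subsection{Limitations} \label{Sec43}

The two conditions for the logarithmic least squares method are those of \citet{Csato2025}, and they are not necessary for the absence of ordinal violations. To decide on a particular matrix outside their scope, the closed-form solution is still the appropriate tool. Proposition~\ref{Prop1} extends only Theorem~\ref{Theo1}, and it makes no claim about the minimax models of Section~\ref{Sec11} or about the eigenvector method.

\subsection{Open questions} \label{Sec44}

Identity~\eqref{eq_middle} holds because an intermediate alternative takes part in exactly two comparisons. Which bound replaces $p^3$ if there are three or more reference alternatives? One may also ask how the best possible upper bound in Theorem~\ref{Theo2} depends on the penalty function.

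\end{document}
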